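# Localization and Cesàro Consistency of $L^p$ and Best Entropy Spectral Estimates on Spheres and Tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** A localization inequality, on average over the order, is proved for convex spectral estimators on spheres and tori of any dimension, with or without lattice bounds. We use it to study spectra of infinite entropy, with an arbitrary singular part and a density $w$ satisfying $1/w\in L^\tau$, $0<\tau\le\infty$. Let $\varphi$ be a differentiable, strictly convex, superlinear entropy, and put $p_*=1+2/[d(d+2+d/\tau)]$. On the $d$-sphere, the estimates of every such spectrum converge in measure to $w$ along orders of density one if and only if $\varphi(u)=O(u^{p_*})$ when $\tau<\infty$, and $\varphi(u)=o(u^{p_*})$ when $\tau=\infty$. On the $d$-torus, these conditions are proved to be sufficient.

**Key Words.** Spectral estimation, best entropy estimates, quasi interiors, singular measures, localization, strong summability.

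## 1. Introduction

We start from the basic problem of spectral estimation. Let $K$ be the sphere $\mathbb S^d$ or the torus $\mathbb T^d$, $d\ge1$, with normalized measure $\sigma$, and let $\Pi_n$ be the real polynomials of degree at most $n$ on $K$. A spectrum is a finite positive measure $\mu=w\sigma+\mu_s$, with $\mu_s$ singular. Its estimate of order $n$ is the solution $x_n$ of

$$(\mathrm P_n)\quad \inf\Big\{\int\varphi(x)\,d\sigma:\ x\ge0,\ \int ax\,d\sigma=\int a\,d\mu\ \ \forall a\in\Pi_n\Big\}.$$

The choice $\varphi(u)=u^p/p$ gives the positive $L^p$ problem of Limber and Goodrich (Ref. 1) and, for $p=2$, of Goodrich and Steinhardt (Ref. 2). The choice $\varphi(u)=u\log u$ gives the Boltzmann–Shannon estimate.

If $w>0$ a.e., that is, if $w$ is a quasi-interior point of the positive cone of $L^1$, then duality produces $x_n$ and gives its form (Refs. 1, 3). It does not say whether $x_n$ approximates $w$.

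The convergence theorems of Borwein and Lewis (Ref. 4) and Teboulle and Vajda (Ref. 5) concern absolutely continuous spectra of finite entropy. This excludes even one point source in white noise. For singular measures, Budišić and Putinar (Ref. 6) transform the moments before optimizing. The closest published result that we know for general spectra is due to Máté, Nevai, and Totik (Ref. 7). It implies that Burg's estimates on the circle converge in measure to $w$ whenever $w>0$ a.e. Its proof uses orthogonal polynomials, and is tied to that entropy and to one dimension.

We call the method *Cesàro consistent* at $\mu$ if

$$\lim_{N\to\infty}\frac1N\sum_{n=N}^{2N-1}\int\min\{1,|x_n-w|\}\,d\sigma=0. \tag{1}$$

Equivalently, $x_n\to w$ in measure along a set of orders of density one. To measure how far inside the quasi interior $w$ lies, we use the qualification

$$(\mathrm Q_\tau)\quad 1/w\in L^\tau(\sigma),\qquad 0<\tau\le\infty.$$

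The case $\tau=\infty$ is the Slater-type condition that $w$ be bounded away from zero. Throughout,

$$\kappa=d/\tau,\qquad p_*=1+\frac{2}{d(d+2+\kappa)}. \tag{2}$$

Our main result, Theorem 6.1, identifies the entropies on $\mathbb S^d$ that are Cesàro consistent at every spectrum satisfying $(\mathrm Q_\tau)$. The answer depends only on the growth of $\varphi$ relative to $u^{p_*}$. No smoothness or upper bound is imposed on $w$, and $\mu_s$ is arbitrary.

The argument has two parts. After the preliminaries of Section 2, Section 3 proves a localization inequality for arbitrary convex integrands. It says that, on average over $M$ consecutive orders, a duality gap at distance $\rho$ is felt with weight at most $C/(1+M\rho)$. One consequence extends the generalized localization principle for $L^2$ expansions (Refs. 8–9) to the nonlinear estimates with lattice bounds of Ref. 1.

Sections 4 and 5 then prove the sufficiency and the necessity of the growth conditions. Section 6 states the classification and discusses special cases.

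## 2. Best Entropy Estimates

**2.1. Polynomials and Kernels.** On $\mathbb S^d$, $\Pi_n$ consists of the restrictions of polynomials of degree at most $n$. On $\mathbb T^d$, it consists of the trigonometric polynomials with frequencies $\|j\|\le n$, for any fixed norm on $\mathbb R^d$. In both cases, $\Pi_n\Pi_k\subseteq\Pi_{n+k}$.

We write $|s-t|$ for geodesic distance and $B(t,r)$ for an open ball. Integrals with no measure indicated are taken with respect to $\sigma$. The positive constants $c$ and $C$ may change from line to line.

There are symmetric kernels $L_k(t,s)$, $k\ge1$, invariant under rotations or translations respectively, which lie in $\Pi_{2k}$ in each variable and reproduce $\Pi_k$. For every $\ell$, they satisfy

$$|\nabla_s^iL_k(t,s)|\le C_\ell k^{d+i}(1+k|s-t|)^{-\ell},\qquad i=0,1,2. \tag{3}$$

They are obtained from a smooth frequency cutoff. The estimate follows from Poisson summation on the torus; for the sphere, see Ref. 10, Section 2.6. In particular,

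$$\|a\|_\infty\le Ck^d\|a\|_1,\qquad a\in\Pi_k. \tag{4}$$

The number $\int L_k(t,\cdot)^2$ is independent of $t$ and is at least $\dim\Pi_k\ge ck^d$. Dividing $L_k^2$ by it, we obtain symmetric kernels $J_k\ge0$ of degree at most $4k$ with

$$\int J_k(t,s)\,d\sigma(s)=1,\qquad \int_{|s-t|\ge r}J_k(t,s)\,d\sigma(s)\le \frac{C}{kr}. \tag{5}$$

**2.2. Entropies and Duality.** We work with the following class of objectives.

**Definition 2.1.** An *entropy* is a continuous, strictly convex function $\varphi:[0,\infty)\to\mathbb R$, differentiable on $(0,\infty)$, such that $\varphi(u)/u\to\infty$ as $u\to\infty$.

Adding an affine function to $\varphi$ changes neither $x_n$ nor our growth conditions. We therefore assume $\varphi(1)=\varphi'(1)=0$, so that $\varphi\ge0$.

The conjugate $\varphi^*(a)=\sup_{u\ge0}\{au-\varphi(u)\}$ is finite and continuously differentiable. Its derivative $g$ is nondecreasing, with $g(-\infty)=0$ and $g(+\infty)=\infty$. For $u>0$, we have $g(a)=u$ exactly when $a=\varphi'(u)$.

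The next lemma is standard; compare Ref. 3.

**Lemma 2.1.** If $w>0$ a.e., then $(\mathrm P_n)$ has the unique solution $x_n=g(a_n)$, where $a_n$ is any minimizer over $\Pi_n$ of

$$\int\varphi^*(a)\,d\sigma-\int a\,d\mu. \tag{6}$$

Among such spectra, $x_n$ depends continuously, in the uniform norm, on the moments of $\mu$ on $\Pi_n$.

**Proof.** We have $\varphi^*\ge-\varphi(0)$, and $\varphi^*(a)/a\to\infty$ as $a\to\infty$. Hence, (6) tends to $+\infty$ along the ray through any polynomial that is positive somewhere. It also does so along the ray through any nonzero $a\le0$, since $\int a\,d\mu<0$.

By convexity, (6) is bounded below by $c\|a\|_\infty-C$, so a minimizer exists. Its Euler equation says that $g(a_n)$ is feasible. The Fenchel–Young inequality gives optimality, and strict convexity gives uniqueness.

Under small changes of the moments, the minimizers remain bounded. As the changes tend to zero, every limit point of these minimizers minimizes (6). This gives continuity. □

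## 3. Localization

In this section, $\Phi(t,u)$ is any proper normal convex integrand. Examples are an entropy, extended by $+\infty$ for $u<0$, and $|u|^p/p$ plus the indicator function of $[\alpha(t),\beta(t)]$. Suppressing $t$, define the pointwise duality gap

$$D(u,a)=\Phi(u)+\Phi^*(a)-au\ge0.$$

Let $I=\{N,\ldots,N+M-1\}$. We make the following assumption.

(A) The functions $y\in L^1$ and $b\in\Pi_N$ satisfy $D(y,b)\in L^1$. For each $n\in I$, the functions $x_n\in L^1$ and $a_n\in\Pi_n$ satisfy $a_n\in\partial\Phi(x_n)$ a.e., and $x_n-y$ annihilates $\Pi_n$.

Since $D(x_n,a_n)=0$, we have

$$Q_n:=(a_n-b)(x_n-y)=D(x_n,b)+D(y,a_n)-D(y,b),\qquad \int Q_n=0. \tag{7}$$

A cutoff cannot simply be inserted in the last integral, because it raises the degree of $a_n-b$. We therefore test against an estimate of higher order. The resulting errors telescope, as in the proof that a subdifferential is cyclically monotone (Ref. 11, Section 24).

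**Lemma 3.1.** Assume (A). If $k\ge1$ and $0\le\chi\in\Pi_k$, then

$$\sum_{n\in I}\int\chi Q_n\ge-k\int\chi D(y,b).$$

**Proof.** Split $I$ into at most $k$ progressions of difference $k$. Let $n_1<\cdots<n_r$ be one of them, and write $a^i=a_{n_i}$, $x^i=x_{n_i}$, and $x^{r+1}=y$. Since $\chi(a^i-b)\in\Pi_{n_i+k}$,

$$\int\chi(a^i-b)(x^{i+1}-y)=0,\qquad 1\le i\le r.$$

The subgradient inequality now gives

$$\int\chi Q_{n_i}=\int\chi(a^i-b)(x^i-x^{i+1})\ge\int\chi\,[D(x^i,b)-D(x^{i+1},b)].$$

The sum over $i$ is at least $-\int\chi D(y,b)$. Add over the progressions. □

**Theorem 3.1.** Let $F\subseteq K$ be closed and nonempty, and put $\rho(t)=\operatorname{dist}(t,F)$. There is a function $0\le\psi\le1$, depending only on $F$, which vanishes off $F$, is positive a.e. on $F$, and satisfies

$$\int(1-\psi)\le C\sigma(K\setminus F), \tag{8}$$

such that, whenever (A) holds,

$$\frac1M\sum_{n\in I}\int\psi\,[D(x_n,b)+D(y,a_n)]\le C\int\frac{D(y,b)}{1+M\rho}. \tag{9}$$

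The constant $C$ depends only on $K$ and the spaces $\Pi_n$.

**Proof.** For $j\ge0$, put

$$u_j(t)=\int_{\rho(s)\ge2^{-j}}J_{2^j}(t,s)\,d\sigma(s).$$

Then $u_j\in\Pi_{2^{j+2}}$ and $0\le u_j<1$. The strict inequality holds because a nonzero polynomial cannot vanish on an open set. By (5), there is a constant $A\ge\operatorname{diam}K$ such that $u_j\ge3/4$ wherever $2^j\rho\ge A$. Also, as in the estimate of the Marcinkiewicz integral (Ref. 12, Chapter I),

$$\sum_j\int_Fu_j\le\int_{K\setminus F}\ \sum_{j:\,2^j\rho\ge1}\frac{C}{2^j\rho}\le C\sigma(K\setminus F). \tag{10}$$

Define $\psi_0=1$ and $\psi_{j+1}=(1-u_j)\psi_j$, and let $\psi=\lim\psi_j$. At least $\log_2(2^j\rho/A)-1$ of the factors in $\psi_j$ are at most $1/4$. Therefore,

$$\psi\le\psi_j\le C(1+2^j\rho)^{-2}, \tag{11}$$

and $\psi=0$ off $F$. By (10), $\sum u_j<\infty$ a.e. on $F$, so $\psi>0$ a.e. there. Since $1-\psi\le\sum u_j$, we also obtain (8).

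Choose $i$ with $2^i\le M<2^{i+1}$. We have

$$1-\psi_i=\sum_{j<i}u_j\psi_j,\qquad 0\le u_j\psi_j\in\Pi_{2^{j+3}}.$$

Since $\int Q_n=0$, Lemma 3.1 gives

$$\sum_{n\in I}\int\psi_iQ_n=-\sum_{j<i}\sum_{n\in I}\int u_j\psi_jQ_n\le\sum_{j<i}2^{j+3}\int\psi_jD(y,b).$$

Thus, by (7),

$$\sum_{n\in I}\int\psi\,[D(x_n,b)+D(y,a_n)]\le\int\Big(M\psi_i+\sum_{j<i}2^{j+3}\psi_j\Big)D(y,b).$$

By (11), the expression in parentheses is at most $C\min\{M,1/\rho\}$. This proves (9). □

Our first application concerns lattice bounds, and it gives convergence along the full sequence of orders.

**Corollary 3.1.** Let $1<p<\infty$, let $\alpha,\beta$ be extended-valued measurable functions, and let $x\in L^p$ satisfy $\alpha<x<\beta$ a.e. Let $x_n$ have least $L^p$ norm among the functions in $[\alpha,\beta]$ having the moments of $x$ on $\Pi_n$. If $|x|^{p-1}\operatorname{sign}x$ agrees with a polynomial $b$ on an open set $O$, for example if $x$ is constant there, then $x_n\to x$ a.e. on $O$.

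**Proof.** Let $\Phi$ be $|u|^p/p$ plus the indicator function of $[\alpha,\beta]$. By Theorem 6.1 of Ref. 1 and its proof, $x_n$ is the truncation to $[\alpha,\beta]$ of $|a_n|^{1/(p-1)}\operatorname{sign}a_n$ for some $a_n\in\Pi_n$. This says that $a_n\in\partial\Phi(x_n)$.

The function $D(x,b)$ is integrable and vanishes on $O$. Apply (9) with $y=x$ and a compact set $F\subset O$. Multiplying by $M$ and letting $M\to\infty$, we find

$$\sum_{n\ge N}\int\psi D(x_n,b)\le C\int_{K\setminus O}D(x,b)/\rho<\infty.$$

Hence, $D(x_n,b)\to0$ a.e. on $F$. Strict convexity gives $x_n\to x$ a.e. on $F$. Now exhaust $O$ by compact sets. □

For $p=2$ and no bounds, this is the generalized localization principle of Refs. 8–9.

## 4. Sufficient Conditions for Consistency

We return to $(\mathrm P_n)$, with $p_*$ given by (2).

**Theorem 4.1.** Let $K=\mathbb S^d$ or $\mathbb T^d$, let $\mu$ satisfy $(\mathrm Q_\tau)$, and let the entropy satisfy $\varphi(u)=O(u^{p_*})$ as $u\to\infty$. If $\tau=\infty$ and $\mu$ has an atom, assume also that $\varphi(u)=o(u^{p_*})$. Then the method is Cesàro consistent at $\mu$.

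To apply Theorem 3.1, we need a set $F$ and a comparison density $y$. In this section, constants may depend on $\mu$, $\varphi$, and $F$, but not on $N$.

For large $\lambda\ge1$, let $F$ be the closed set of points $t$ such that, for all $r>0$,

$$\mu(B(t,r))\le\lambda r^d,\qquad \int_{B(t,r)}w^{-\tau}\le\lambda r^d.$$

Here and below, conditions on $w^{-\tau}$ are omitted when $\tau=\infty$. The maximal theorem gives $\sigma(K\setminus F)\to0$ as $\lambda\to\infty$. By differentiation of measures, $\mu_s(F)=0$, and $1/T\le w\le T$ a.e. on $F$ for some $T\ge1$. Put

$$w_T=\min\{w,T\},\qquad \nu=\mu-w_T\sigma.$$

Then $\nu\ge0$ and $\nu(F)=0$.

For each $N$, define three functions on $K$ by

$$R=1+N\rho,$$

$$U=\min\Big\{R,\ \sqrt N+N\sup_s\mu(B(s,1/N))^{1/d}\Big\},$$

$$S=\min\Big\{R,\ \sqrt N+N\sup_s\Big(\int_{B(s,1/N)}w^{-\tau}\Big)^{1/d}\Big\},$$

with $S=1$ if $\tau=\infty$. Each is at least $1$, and its values at $s$ and $t$ differ by a factor of at most $1+N|s-t|$. The ball $B(t,1/N)$ lies in a ball of radius $R(t)/N$ centered in $F$. Consequently,

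$$\mu(B(t,1/N))\le\lambda N^{-d}U(t)^d,\qquad \int_{B(t,1/N)}w^{-\tau}\le\lambda N^{-d}S(t)^d. \tag{12}$$

Finally, let

$$V=U^{d(d+2)/2}S^{d\kappa/2}.$$

By (2), the two exponents add up to $1/(p_*-1)$, so $V^{p_*-1}\le R$.

**Lemma 4.1.** For each $N$, there is a function $y=y_0+v$ having the moments of $\mu$ on $\Pi_{2N}$, such that:

(a) $0\le y_0\le2T$, and $\|y_0-w_T\|_1\to0$ as $N\to\infty$;

(b) $0\le v\le CV$, and $v\sigma$ is obtained from $\nu$ by moving mass through distances less than $1/N$.

**Proof.** We spread $\nu$ over small balls, and correct the moments on the set where $w$ is not too small. Let $L$ be the integral operator with kernel $L_{2N}$. It preserves moments on $\Pi_{2N}$ and is bounded on $L^1$ uniformly in $N$. Put $\|e\|_*=\|S^\kappa e\|_\infty$, and fix $\ell>d+\kappa$.

If a positive measure $\xi$ gives mass at most $\gamma N^{-d}$ to every ball of radius $1/N$, then covering $K$ by such balls shows that

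$$N^d\int(1+N|s-t|)^{-\ell}S(s)^{-\kappa}\,d\xi(s)\le C\gamma S(t)^{-\kappa}. \tag{13}$$

The same estimate holds with both factors involving $S$ omitted.

Let $Z=\{w<c_0S^{-\kappa}\}$, where $0<c_0\le1$. If $\tau=\infty$, this is a null set for small $c_0$. Otherwise, (12) and Chebyshev's inequality give

$$\sigma(Z\cap B(t,1/N))\le2^d\lambda c_0^\tau N^{-d}.$$

By (3) and (13), we may fix $c_0$, independently of $N$, so that for all $e$

$$\|L(1_Ze)\|_*\le\tfrac12\|e\|_*,\qquad \|1_ZLe\|_1\le\tfrac12\|e\|_1. \tag{14}$$

For $0<\epsilon\le1$, put

$$r(s)=\epsilon N^{-1}U(s)^{-d/2}S(s)^{-\kappa/2},\qquad v(t)=\int\frac{1_{B(s,r(s))}(t)}{\sigma(B(s,r(s)))}\,d\nu(s).$$

Only points $s\in B(t,1/N)$ contribute to $v(t)$, and for them $r(s)\ge cr(t)$. Hence, (12) gives $v\le C\epsilon^{-d}V$.

Let $e_0=L(\nu-v\sigma)$. A ball is symmetric about its center, so the linear term in Taylor's formula has mean zero on it. Thus, by (3),

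$$|e_0(t)|\le C\epsilon^2N^d\int(1+N|s-t|)^{-\ell}S(s)^{-\kappa}U(s)^{-d}\,d\nu(s). \tag{15}$$

By (12), the measure $\xi=U^{-d}\nu$ is admissible in (13) with $\gamma=2^d\lambda$. We can therefore fix $\epsilon$, independently of $N$, so that $\|e_0\|_*\le c_0/2$. Integrating (15) also gives

$$\|e_0\|_1\le C\int U^{-d}\,d\nu\to0,$$

because $U\to\infty$ off $F$ and $\nu(F)=0$.

By (14), the equation

$$e=e_0+L(1_Ze)$$

has a solution with $\|e\|_*\le c_0$. Moreover, $\|1_Ze\|_1\le2\|e_0\|_1$, so $\|e\|_1\le C\|e_0\|_1\to0$. Testing the equation against $\Pi_{2N}$ shows that $1_{K\setminus Z}e$ has the moments of $\nu-v\sigma$.

Set $y_0=w_T+1_{K\setminus Z}e$. Off $Z$, we have $|e|\le c_0S^{-\kappa}\le w_T$. All the assertions follow. □

**Proof of Theorem 4.1.** Fix a polynomial $b$, and take $y$ from Lemma 4.1. We claim that

$$\lim_{N\to\infty}\int\frac{D(y,b)}{R}=\int_FD(w,b). \tag{16}$$

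On $F$, we have $R=V=1$, so $y$ is uniformly bounded there. Also,

$$\int_Fv\le\nu\{\rho<1/N\}\to0.$$

Hence, $y\to w$ in measure on $F$, and $\int_FD(y,b)\to\int_FD(w,b)$.

To treat $K\setminus F$, put $h(u)=[\varphi(2T+u)-\varphi(2T)]/u$ for $u>0$. This function is positive and nondecreasing. By convexity,

$$D(y,b)\le C_b+v\,[C_b+h(CV)].$$

Dominated convergence gives $\int_{K\setminus F}1/R\to0$. The functions $R$ and $V$ change by bounded factors over distances less than $1/N$, so Lemma 4.1(b) gives

$$\int v\,\frac{1+h(CV)}{R}\,d\sigma\le C\int\frac{1+h(C'V)}{R}\,d\nu. \tag{17}$$

The integrand on the right is uniformly bounded, since $h(C'V)\le CV^{p_*-1}\le CR$. It tends to zero at each point outside $F$, for one of the following reasons:

(i) If $\tau<\infty$, then $S/R\to0$ by absolute continuity of the integral of $w^{-\tau}$. Thus, $V^{p_*-1}/R\to0$.

(ii) If $\mu$ has no atoms, then $U/R\to0$, with the same conclusion.

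(iii) If $\varphi(u)=o(u^{p_*})$, then $h(C'V)\le h(C'R^{1/(p_*-1)})=o(R)$.

Since $\nu(F)=0$, the right side of (17) tends to zero. This proves (16).

Theorem 3.1, with $M=N$, now gives

$$\limsup_{N\to\infty}\frac1N\sum_{n=N}^{2N-1}\int\psi D(x_n,b)\le C\int_FD(w,b), \tag{18}$$

where $C$ is independent of $b$. The function $\varphi'(w)$ is essentially bounded on $F$, so it is there the a.e. limit of uniformly bounded polynomials. We can therefore make $\int_FD(w,b)$ as small as we please.

For real numbers $x\ge0$ and $w\in[0,T]$,

$$D(x,b)+D(w,b)\ge\varphi(x)+\varphi(w)-2\varphi((x+w)/2).$$

The right side is continuous, is positive for $x\ne w$, and increases as $x$ moves away from $w$. Hence, for every $\eta>0$, there is a $C_\eta$, independent of $b$, with

$$\min\{1,|x-w|\}\le\eta+C_\eta[D(x,b)+D(w,b)].$$

Together with (18), this proves (1) with $\psi\,d\sigma$ in place of $d\sigma$. By (8), the upper limit of the expression in (1) is at most $C\sigma(K\setminus F)$, with $C$ independent of $F$. Let $\lambda\to\infty$. □

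Averaging removes the exceptional orders.

**Corollary 4.1.** Under the hypotheses of Theorem 4.1, the functions

$$\bar x_N=\frac1N\sum_{n=N}^{2N-1}x_n$$

are feasible for $(\mathrm P_N)$ and converge to $w$ in measure. If $\mu_s=0$, they converge in $L^1$.

**Proof.** Feasibility is clear. For $A\ge1$,

$$(w-x_n)_+\le(w-A)_++A\min\{1,|x_n-w|\}.$$

Thus, (1) gives $\|(w-\bar x_N)_+\|_1\to0$. Since $\bar x_N\sigma\to\mu$ weak\*, it follows that $(\bar x_N-w)_+\sigma\to\mu_s$ weak\*. Hence, $\bar x_N\to w$ in $L^1(E)$ for every compact $E$ with $\mu_s(E)=0$. Such sets have $\sigma(E)$ arbitrarily close to $1$, and we may take $E=K$ if $\mu_s=0$. □

## 5. Necessary Conditions for Consistency

In this section, $K=\mathbb S^d$. Fix a pole $o$, put $\theta=|t-o|$, and consider

$$\mu=w\sigma+m\delta_o,\qquad 0<m\le1.$$

We assume that $w$ is a $C^1$ function of $\theta$ and that, for some $B\ge1$,

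$$0<w\le B,\qquad -B(1-\cos\theta)w\le w'\sin\theta\le B. \tag{19}$$

By averaging in (6) over the isometries fixing $o$, we may take $a_n$ to be a polynomial in $\cos\theta$. Define

$$\Lambda_n=\int(1-\cos\theta)\,a_n(x_n-w).$$

We first bound $\Lambda_n$ from below by a dilation identity of Pohozaev type. We then show that a large $\Lambda_n$ forces $|a_n|$ to be large on most of the sphere.

For the second step we use Kolmogorov's inequality (Ref. 13). If $\xi$ is a finite measure on the circle and

$$\mathcal H\xi(z)=\int\frac{e^{i\theta}+z}{e^{i\theta}-z}\,d\xi(\theta),$$

then the boundary values of $|\mathcal H\xi|$ exceed $A$ on a set of length at most $C\|\xi\|/A$.

**Lemma 5.1.** Assume (19). For $n\ge1$ and $\eta>0$,

$$\Lambda_n\ge\frac cn\int w|a_n|-\frac Cn, \tag{20}$$

$$\sigma\{|a_n|<\tfrac12\eta(\eta\Lambda_n-C_0)\}\le C\eta. \tag{21}$$

The constants depend only on $d$, $\varphi$, and $B$. If $w\equiv1$, we may take $C_0=0$.

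**Proof.** Drop the subscript $n$. The function

$$a'(\theta)\sin\theta+n(1-\cos\theta)a(\theta)$$

belongs to $\Pi_n$, because its terms of degree $n+1$ cancel. It vanishes at $o$, so its integral against $x-w$ is zero. We have $a'x=(\varphi^*(a))'$, and $d\sigma$ is proportional to $\sin^{d-1}\theta\,d\theta$. Integration by parts therefore yields

$$n\Lambda=d\int\cos\theta\,[\varphi^*(a)-aw]-\int aw'\sin\theta. \tag{22}$$

Put $G=\varphi(w)+\varphi^*(a)-aw\ge0$. The inequalities $\varphi^*(a)\ge3Ba-\varphi(3B)$ and $\varphi^*(a)\ge-\varphi(0)$ give

$$G\ge2Ba_++wa_--C. \tag{23}$$

Also,

$$a(x-w)=\varphi(x)+G-\varphi(w)\ge G-\varphi(w), \tag{24}$$

so $\int(1-\cos\theta)G\le\Lambda+C$. Using (19) and (23) in (22), we get

$$\begin{aligned}n\Lambda&\ge d\int G-d\int(1-\cos\theta)G-B\int a_+-B\int(1-\cos\theta)wa_--C\\&\ge\tfrac12\int G-(d+B)\int(1-\cos\theta)G-C.\end{aligned}$$

Thus, $(n+d+B)\Lambda\ge\frac12\int G-C$. Since $G\ge w|a|-C$ by (23), this proves (20).

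For (21), we may assume $\Lambda>0$. Let $\xi$ be the even measure on the circle whose image under $\theta\mapsto|\theta|$ equals the image of $x\sigma-\mu$ under the polar angle. Then $\|\xi\|\le2(B+1)$, and $\hat\xi(j)=0$ for $|j|\le n$.

Regard $P=(1-\cos\theta)a$ as a Laurent polynomial in $z=e^{i\theta}$, of degree at most $n+1$. The function $\mathcal H\xi$ vanishes to order $n+1$ at the origin, so

$$H=P\,\mathcal H\xi$$

is analytic in the disk. Comparing Taylor coefficients, and using evenness for the constant term, gives $H=\mathcal H(P\xi)$. In particular, $H(0)=\Lambda$.

Since $P$ vanishes at $\theta=0$, the measure $P\xi$ is absolutely continuous. Its density is a positive constant times

$$|\sin\theta|^{d-1}(1-\cos\theta)\,a(x-w).$$

By (24), $\operatorname{Re}H\ge-C_0$ for some $C_0\ge0$, with $C_0=0$ if $w\equiv1$.

The function $(\Lambda+C_0)/(H+C_0)$ therefore has positive real part and equals $1$ at the origin. By the Herglotz theorem, it is the transform of a probability measure. Apply Kolmogorov's inequality to this measure and to $\xi$. Outside a set of length at most $C\eta$, we have

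$$|H+C_0|\ge\eta\Lambda,\qquad |\mathcal H\xi|\le1/\eta.$$

There, $2|a|/\eta\ge|H|\ge\eta\Lambda-C_0$. The distribution of $\theta$ under $\sigma$ has a bounded density, so (21) follows. □

We now place the atom where the density is nearly as small as $(\mathrm Q_\tau)$ permits. Fix a positive polynomial $w_0$ in $\cos\theta$, a mass $m\in(0,1]$, and a number $\Gamma\ge1$. If $\tau=\infty$, put $f=1$ and $w=w_0$. If $\tau<\infty$, put, for large $N$,

$$f=\Gamma N^{-\kappa},\qquad X=f\,[1+N^2(1-\cos\theta)]^\kappa,\qquad w=\frac{w_0X}{1+X}. \tag{25}$$

Since $0\le X'\sin\theta\le2\kappa X$, condition (19) holds with $B$ independent of $N$. In both cases,

$$cf\le w\le Cf(1+N\theta)^{2\kappa}. \tag{26}$$

Finally, define

$$\omega(u)=\frac{\varphi'(2u)-\varphi'(u)}{u^{p_*-1}}.$$

**Lemma 5.2.** For every large $u$, there is an integer $N=N(u)$ such that, for the spectrum $w\sigma+m\delta_o$ just defined,

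$$\Lambda_n\ge c\,\omega(u)-C/N,\qquad N\le n<2N.$$

The constants are independent of $u$. As $u\to\infty$, $N(u)$ tends to infinity and takes every large integer value.

**Proof.** Let $N$ be large and $N\le n<2N$. Fix an integer $l$ with $2l>d+2+2\kappa$, and put

$$k=\lfloor N/l\rfloor,\qquad W=\left(\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\right)^{2l},\qquad s=(fN^{-d-2})^{1/2}.$$

Then $W\in\Pi_{N-1}$, $W(o)=1$, and $0\le W\le\min\{1,C(1+N\theta)^{-2l}\}$. The moment conditions and (26) give

$$\int Wx_n\ge m,\qquad \int(1-\cos\theta)Wx_n=\int(1-\cos\theta)Ww\le Cs^2.$$

By Chebyshev's inequality, $x_n$ has mass at least $m/2$ in a cap $\theta\le Cs$. Hence, for a constant $c_1>0$,

$$x_n(\theta_1)\ge c_1s^{-d}\quad\text{for some }\theta_1\le Cs.$$

By (2), $s^{-d}$ is a constant multiple of $N^{1/(p_*-1)}$. Let $N(u)$ be the least $N$ with $c_1s^{-d}\ge2u$. Then $u$ is comparable to $s^{-d}$, and $u^{p_*-1}$ is comparable to $N$. Since $\int x_n\le B+1$, we also have

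$$x_n(\theta_2)\le u\quad\text{for some }\theta_2\le C's.$$

Thus, $a_n(\theta_1)\ge\varphi'(2u)$ and $a_n(\theta_2)\le\varphi'(u)$.

The trigonometric polynomial $a_n$ is even, so $a_n'(0)=0$. Bernstein's inequality, (4), and (26) give

$$\varphi'(2u)-\varphi'(u)\le Cs^2\|a_n''\|_\infty\le Cs^2N^{d+2}\|a_n\|_1=Cf\|a_n\|_1\le C\int w|a_n|.$$

Now apply (20). □

**Theorem 5.1.** Let $K=\mathbb S^d$, and let $\varphi$ be an entropy.

(a) Suppose that $\limsup_{u\to\infty}\varphi(u)/u^{p_*}=\infty$. Then there are an absolutely continuous spectrum satisfying $(\mathrm Q_\tau)$ and integers $N_j\to\infty$ such that $x_n\to0$ in measure along $\bigcup_j[N_j,2N_j)$.

(b) Suppose that $\tau=\infty$ and $\limsup_{u\to\infty}\varphi(u)/u^{p_*}>0$. Then the method is not Cesàro consistent at $\sigma+\delta_o$.

**Proof.** Summing over dyadic values of $u$ shows that $\omega=O(1)$ implies $\varphi=O(u^{p_*})$, and that $\omega=o(1)$ implies $\varphi=o(u^{p_*})$. Thus, $\limsup\omega$ is infinite in (a) and positive in (b).

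For (b), take $w_0=1$ and $m=1$. Lemma 5.2 gives $\Lambda_n\ge c$ on infinitely many blocks $[N,2N)$. Apply (21) with $C_0=0$ and a small fixed $\eta$. For these $n$, we get $|a_n|\ge c'$ on a set of measure at least $1/2$. Since $g$ is monotone and equals $1$ only at $0$, we have $|x_n-1|\ge c''$ there. Hence, (1) fails.

For (a), we first prove the following claim. Given a positive polynomial $w_0$ in $\cos\theta$ and $0<\epsilon<1$, there are another such polynomial $w_1$ and an integer $N>1/\epsilon$ such that

$$\|w_1-w_0\|_1<\epsilon,\qquad \|(1/w_1-1/w_0)_+\|_\tau<\epsilon, \tag{27}$$

and the estimates of $w_1\sigma$ satisfy

$$\int\min\{1,x_n\}<\epsilon,\qquad N\le n<2N. \tag{28}$$

Take $m=\epsilon/3$. If $\tau<\infty$, the density (25) satisfies

$$\int(1/w-1/w_0)^\tau=\int(w_0X)^{-\tau}\le Cf^{-\tau}N^{-d}=C\Gamma^{-\tau},$$

with $C$ independent of $N$ and $\Gamma$. Fix $\Gamma$ so that this is less than $\epsilon^\tau$. By dominated convergence, $\|w-w_0\|_1\to0$ as $N\to\infty$. If $\tau=\infty$, then simply $w=w_0$.

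Let $u\to\infty$ along a sequence with $\omega(u)\to\infty$. By Lemma 5.2 and (21), $|a_n|\to\infty$ in measure, uniformly for $N\le n<2N$. On the other hand, for $A>0$,

$$\sigma\{a_n>A\}\le(B+1)/g(A).$$

It follows that $a_n\to-\infty$, and hence $x_n\to0$, in measure. We can therefore fix $N>1/\epsilon$ so that $\|w-w_0\|_1<\epsilon/3$ and (28) holds for $w\sigma+m\delta_o$.

Approximate $w$ uniformly from above by a polynomial in $\cos\theta$. Approximate $m\delta_o$ weak\* by a nonnegative polynomial in $\cos\theta$ of integral $m$. Let $w_1$ be the sum of these polynomials. If the approximations are close enough, then (27) holds, and (28) persists by Lemma 2.1. This proves the claim.

Apply the claim repeatedly, starting from $w_0=1$, with numbers $\epsilon_j\le2^{-j}$. The resulting polynomials $w_j$ converge in $L^1$ and a.e. to a density $w_\infty$, and

$$1/w_\infty\le1+\sum_{j\ge1}(1/w_j-1/w_{j-1})_+\in L^\tau.$$

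By Lemma 2.1, each condition (28) persists under small $L^1$ perturbations that keep the density positive a.e. If the $\epsilon_j$ are chosen successively small enough, all these conditions hold for $w_\infty\sigma$. This proves (a). □

## 6. Classification of Entropies

Theorems 4.1 and 5.1 together give the main result.

**Theorem 6.1.** Let $K=\mathbb S^d$, let $\varphi$ be an entropy, let $0<\tau\le\infty$, and put

$$p_*=1+\frac{2}{d(d+2+d/\tau)}.$$

(a) The method is Cesàro consistent at every absolutely continuous spectrum satisfying $(\mathrm Q_\tau)$ if and only if $\varphi(u)=O(u^{p_*})$. The same is true with "atomless" in place of "absolutely continuous."

(b) If $\tau<\infty$, it is Cesàro consistent at every spectrum satisfying $(\mathrm Q_\tau)$ if and only if $\varphi(u)=O(u^{p_*})$.

(c) If $\tau=\infty$, it is Cesàro consistent at every spectrum satisfying $(\mathrm Q_\infty)$ if and only if $\varphi(u)=o(u^{p_*})$.

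On $\mathbb T^d$, each of these growth conditions is sufficient.

We close with several special cases.

*Positive $L^p$ Estimation.* On $\mathbb S^d$, the $L^p$ method is Cesàro consistent at all spectra with $w$ bounded away from zero exactly when

$$p<1+\frac2{d(d+2)}.$$

For $d=1,2,3$, the thresholds are $5/3$, $5/4$, and $17/15$. At the threshold itself, consistency holds for all such spectra without atoms. Above it, $\omega(u)\to\infty$, and Lemmas 5.1 and 5.2 show that the estimates of $\sigma+\delta_o$ tend to zero in measure along the full sequence. Thus, on every sphere, a single point source makes the minimum energy method, $p=2$, lose the whole noise floor.

*The Quasi Interior.* Since $p_*\to1$ as $\tau\to0$, for every $p>1$ there is an integrable, a.e. positive density on $\mathbb S^d$ at which the $L^p$ method is not Cesàro consistent. The quasi-interior condition gives multipliers at every order, but it does not give consistency.

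*Boltzmann–Shannon Estimation.* The entropy $u\log u$ satisfies all the growth conditions above. On every sphere and torus, it is Cesàro consistent whenever some negative power of $w$ is integrable, whatever the singular part. Finite entropy is not needed.

*Power Moments on an Interval.* The map $t\mapsto\cos\theta$ carries $\sigma$ on $\mathbb S^2$ to normalized Lebesgue measure on $[-1,1]$. By Lemma 2.1, it identifies the estimates of axially symmetric spectra with best entropy estimates from power moments. All the examples of Section 5 are axially symmetric. Hence, Theorem 6.1 holds for the Hausdorff moment problem with $d=2$, that is, with $p_*=1+1/(4+2/\tau)$.

Two limitations remain. Theorem 4.1 allows an exceptional set of orders of density zero, although the averaged estimates of Corollary 4.1 need none. Also, we have not determined whether the growth conditions are necessary on tori of dimension $d\ge2$.
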